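# SOFTMAX ATTENTION ON DEPENDENT CONTEXTS: SHARP THRESHOLDS AND RATES FOR THE COVARIANCE READOUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a fixed query, softmax attention over a stationary elliptical context converges to a readout of the token covariance. In self-attention, however, the query is the newest token and depends on the keys. We show that almost-sure convergence then has a sharp threshold, set by the memory of the context. Let the strong-mixing coefficients be $O(h^{-\theta})$, and let $H$ be the norm of the whitened query–key matrix. With Gaussian marginals, convergence holds for all such contexts if and only if $H^2<\theta/(1+\theta)$. Over elliptical sub-Gaussian marginals, the critical value of $H$ is half as large. Below each threshold we find the exact worst-case convergence exponent. For a fixed query and bounded values, we also determine the worst-case mean-square error up to universal constants, for every score distribution, mixing profile and context length.

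## 1 INTRODUCTION

A long context allows attention to replace individual tokens by their distribution. Anonymous (2026) makes this precise for dependent data. For stationary ergodic elliptical tokens and a fixed query $x$, the attention output $f_T(x)$ tends almost surely to the covariance readout $f(x)=V\mu+\gamma V\Sigma K^\top Qx$. Its mean-square error is $O(1/T)$ if the tokens are sub-Gaussian, the scores have at most unit scale, and $\sum_h\sqrt{\alpha(h)}<\infty$.

Causal self-attention evaluates $f_T(x_T)$. This query is correlated with the context and is occasionally large. A large query attends to rare keys, and in a dependent sequence rare keys can arrive in bursts separated by long gaps. How much dependence can the readout tolerate?

For Gaussian marginals and $\alpha(h)=O(h^{-\theta})$, we prove

$$f_T(x_T)-f(x_T)\xrightarrow{\text{a.s.}}0\ \text{ for all such contexts}\quad\Longleftrightarrow\quad \frac{\|\Sigma^{1/2}K^\top Q\Sigma^{1/2}\|_{\rm op}}{\sqrt{d_k}}<\sqrt{\frac{\theta}{1+\theta}}.$$

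Necessity is proved for centered tokens and an injective value map. The paper makes three contributions.

- **Exact thresholds and exponents.** We prove almost-sure convergence at all tokens simultaneously, without ellipticity and for every $\theta>0$. Matching examples exist at the current token alone.
- **An optimal finite-context bound.** One formula gives the worst-case mean-square error, with no restriction on the query or the mixing rate. The earlier rate $\operatorname{tr}(\Sigma)/T$ extends to all queries and all $\theta>1$, and fails at $\theta=1$.
- **Two applications.** The gradient-descent correspondence holds uniformly over dependent demonstrations. Multi-layer forgetting holds for arbitrary token laws at the optimal rate.

## 2 Related Work

**Long-context attention.** We build on Anonymous (2026); see also Xu & Fang (2026). For i.i.d. tokens, Boursier & Boyer (2025) and Bohbot et al. (2025) prove concentration bounds, and the latter introduce the horizon $H$. Yang (2026) finds sharp exponents, in expectation and in probability, for i.i.d. Gaussian tokens. There the error decays at every horizon, and dependent tokens are left aside. Bruno et al. (2026) obtain limit laws for a fixed query and spherical keys, allowing weak dependence under an anti-clustering condition. Our thresholds come from clustering.

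**Weighted averages.** One attention row is a self-normalized importance sampler. For independent samples, Agapiou et al. (2017) bound its error by the second moment of the weights, and Chatterjee & Diaconis (2018) identify the required sample size. Independent Gaussian scores give the random energy model (Derrida, 1981). We show how dependence moves its critical point.

**Strong mixing.** Our upper bounds use the quantile method of Rio (2017). Lemma A.1 is a variant of inequalities there and in Dedecker & Merlevède (2007). The idea of making a process linger at rare values appears in Doukhan et al. (1994) and Bradley (1997). Our constructions must also handle a random denominator and a query drawn from the same sequence.

## 3 The Covariance Readout under Dependence

Section 3.1 treats almost-sure convergence at the context's own tokens. Section 3.2 treats the mean-square error at a given length.

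**Notation.** Stationary means strictly stationary. The coefficient $\alpha(h)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over past and future events separated by lag $h$. The quantile function of $Y\ge0$ is $u\mapsto\inf\{t\ge0:\mathbb P(Y>t)\le u\}$. A *profile* is a nonincreasing sequence $a(h)\in[0,1]$ with $a(0)=1$, and

$$\ell_T(u):=\#\{0\le h<T:\ a(h)>u\}.$$

Informally, $\ell_T(u)$ is how long an event of probability $u$ may persist. Positive constants $c,C$ may change between lines.

### 3.1 Alignment at the Current Token

**Whitened representation.** Write the tokens as $x_j=\mu+B\xi_j$ with $\xi_j\in\mathbb R^r$, and set $\Sigma=BB^\top$. By projecting $\xi_j$ onto $(\ker B)^\perp$, we may take $B$ injective. Define

$$W_z(\xi)=\frac{e^{\langle z,\xi\rangle}}{\mathbb Ee^{\langle z,\xi_1\rangle}},\qquad m(z)=\mathbb E[W_z(\xi_1)\xi_1],\qquad \bar\xi_T(z)=\frac{\sum_{j\le T}W_z(\xi_j)\xi_j}{\sum_{j\le T}W_z(\xi_j)}.$$

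A query $x$ has tilt $z=B^\top K^\top Qx/\sqrt{d_k}$. Its attention output and population output are

$$f_T(x)=V\mu+VB\bar\xi_T(z),\qquad f(x)=V\mu+VBm(z).$$

For rotationally invariant $\xi_1$, the map $f$ is the covariance readout. Put $A=B^\top K^\top QB/\sqrt{d_k}$ and $H=\|A\|_{\rm op}$.

**Assumption 3.1.** *The sequence $(\xi_j)$ is stationary, and:*

(a) *$\mathbb Ee^{\langle z,\xi_1\rangle}\le e^{\|z\|^2/2}$ for all $z$;*

(b) *$\alpha(h)\le C_0h^{-\theta}$ for some $C_0,\theta>0$.*

Assumption 3.3 of Anonymous (2026) implies this with $\theta=2$, once its sub-Gaussian scale is absorbed into $B$. Set $\kappa=\sqrt{\theta/(1+\theta)}$, and for $0\le H<\kappa$ define

$$\rho_\theta(H)=\begin{cases}\dfrac12-\dfrac{\theta+1}{\theta-1}H^2,& H<\dfrac{\theta-1}{2\theta}\kappa,\\[2mm](\kappa-H)^2,&\text{otherwise.}\end{cases}\tag{1}$$

**Theorem 3.2** (Alignment at all tokens)**.** *Under Assumption 3.1, let $\mathcal E_T=\max_{i\le T}\|f_T(x_i)-f(x_i)\|$.*

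(a) *If $\xi_1\sim\mathcal N(0,I_r)$ and $H<\kappa$, then $\mathcal E_T\le T^{-\rho_\theta(H)+o(1)}$ almost surely.*

(b) *For any marginal, if $H<\kappa/2$, then $\mathcal E_T\le T^{-(\rho_\theta(H)-H^2)+o(1)}$ almost surely.*

Both bounds tend to zero. See §A.2 for the proof. Neither the thresholds nor the exponents can be improved.

**Theorem 3.3** (Sharpness)**.** *Fix $\theta>0$ and any head with $\mu=0$, $H>0$ and $VB$ injective. Write $\varepsilon_T=\|f_T(x_T)-f(x_T)\|$. For each row below, there is a stationary $(\xi_j)$ with $\sum_h\alpha(h)^{1/\theta}<\infty$ that satisfies Assumption 3.1 and has the stated behavior with probability at least $1/4$.*

| Marginal of $\xi_j$ | Horizon | Behavior |
|---|---|---|
| standard Gaussian | $H<\kappa$ | $\limsup\frac{\log\varepsilon_T}{\log T}=-\rho_\theta(H)$ |
| standard Gaussian | $H\ge\kappa$ | $\limsup\varepsilon_T>0$ |
| rotationally invariant | $H<\kappa/2$ | $\limsup\frac{\log\varepsilon_T}{\log T}=-(\rho_\theta(H)-H^2)$ |
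| rotationally invariant | $H>\kappa/2$ | $\limsup\varepsilon_T=\infty$ |

The constructions are in §A.3–A.4. For $\theta=2$ they satisfy Assumption 3.3 of Anonymous (2026) in full. Under that assumption, the critical horizon for the current token is therefore $1/\sqrt6$, and it is $\sqrt{2/3}$ for Gaussian marginals.

### 3.2 Optimal Finite-Context Concentration

Now fix the query. Let $W$ be any positive random variable of mean one, such as $W_z(\xi_1)$, and let $w$ be its quantile function. Given a profile $a$, set

$$\Psi_T=\int_0^1\min\Big\{T,\ w(u),\ \frac{\ell_T(u)w(u)^2}{T}\Big\}\,du,\qquad \Omega_T=\mathbb E(W-T)_+.$$

**Theorem 3.4** (Worst-case error for every score law)**.** *There are universal $c,C>0$ such that, for every $W$, $a$ and $T\ge1$,*

$$c(\Psi_T+\Omega_T^2)\le\sup\ \mathbb E\Big\|\frac{\sum_{j\le T}W_jv_j}{\sum_{j\le T}W_j}-\mathbb E[W_1v_1]\Big\|^2\le C(\Psi_T+\Omega_T^2).$$

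*The supremum is over stationary $(W_j,v_j)$ with $W_1\overset d=W$, values $v_j$ in the unit ball of a nonzero separable Hilbert space, and $\alpha(h)\le a(h)$ for all $h\ge1$.*

For the readout, the values are the tokens themselves.

**Corollary 3.5** (Arbitrary queries)**.** *Let $(\xi_j)$ be stationary, satisfy Assumption 3.1(a), and have $\alpha\le a$. Take $W=W_z(\xi_1)$ and $\mathcal R_T(z)=\mathbb E\|B(\bar\xi_T(z)-m(z))\|^2$.*

(a) *For all $z$ and $T$, with a universal $C$,*
$$\mathcal R_T(z)\le C\big(\operatorname{tr}\Sigma+\|\Sigma\|_{\rm op}(\|z\|^2+\log T)\big)(\Psi_T+\Omega_T^2).$$
*For the Gaussian marginal, some such sequence has $\mathcal R_T(z)\ge c(\operatorname{tr}\Sigma-\|\Sigma\|_{\rm op})\Psi_T$.*

(b) *If Assumption 3.1(b) holds with $\theta>1$, then $\mathcal R_T(z)\le C(\theta,C_0,\|z\|)\operatorname{tr}(\Sigma)/T$. This fails for $\theta=1$.*

(c) *Take the Gaussian marginal, a fixed $B$ of rank at least two, $a(h)=h^{-\theta}$ for $h\ge1$, and $\|z\|^2=2b^2\log T$. For $0<b<\kappa$, the worst case of $\mathcal R_T(z)$ is $T^{-\psi+o(1)}$, where*
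$$\psi=\min_{0\le t\le t_b}\{1+2b^2-4bt+(1-1/\theta)t^2\}>0$$
*and $t_b>0$ solves $t^2/\theta+2bt-b^2=1$. For $\kappa<b<1$, the worst case stays bounded away from zero.*

By (c), the critical context length is $\exp((1+1/\theta)\|z\|^2/2)$ on the logarithmic scale. For independent tokens it is $\exp(\|z\|^2/2)$. Appendix B contains the proofs.

## 4 Application I: In-Context Learning from Dependent Demonstrations

Let $x_j=(u_j,v_j)$ be covariate–response pairs. One gradient step from zero on the mean squared loss gives $\Theta_T=\frac{2\eta}T\sum_{j\le T}v_ju_j^\top$. Take

$$K^\top Q=\lambda\sqrt{d_k}\operatorname{diag}(I,0),\qquad V=-(2\eta/\lambda)\operatorname{diag}(0,I),\qquad\lambda,\eta>0.$$

For $\lambda=d_k^{-1/2}$ this is the head of Anonymous (2026), who proves convergence at each fixed index for i.i.d. data. A subsequent layer reads all $T$ outputs, so we control them together.

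**Corollary 4.1** (Uniform gradient step)**.** *Let $(x_j)$ be stationary with a centered Gaussian marginal and $\alpha(h)=O(h^{-\theta})$. If $H=\lambda\|\operatorname{Cov}(u_1)\|_{\rm op}<\kappa$, then almost surely*

$$\max_{i\le T}\|x_i+f_T(x_i)-(u_i,\ v_i-\Theta_Tu_i)\|\le T^{-\rho_\theta(H)+o(1)}.$$

*If $H\ge\kappa$ and $v_j=\Theta^\star u_j$ with $\Theta^\star$ injective, almost-sure convergence fails for some such sequence.*

See Appendix C for the proof.

## 5 Application II: Forgetting in Multi-Layer Transformers

Consider the causal network

$$x_i^{k+1}=\Phi^k\big(x_i^k,\ f_i^k(\mathrm{LN}^kx_i^k)\big),\qquad 0\le k<L.$$

Here $f_i^k$ attends to the normalized prefix, $\mathrm{LN}^k$ is bounded and Lipschitz, and $\Phi^k$ is Lipschitz. Its context-free version starts from $\hat x_i^0=x_i^0$ and replaces $f_i^k$ by the population output for the law of $\mathrm{LN}^k\hat x_1^k$. Thus $\hat x_i^L$ is a function of $x_i^0$ alone.

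**Corollary 5.1** (Multi-layer forgetting)**.** *For any stationary input with $\alpha\le a$,*

$$\mathbb E\|x_T^L-\hat x_T^L\|^2\le\frac CT\sum_{h=0}^{T-1}a(h),$$

*where $C$ depends only on the network. This order is optimal for every profile. If $a(h)=O(h^{-\theta})$, then $\|x_T^L-\hat x_T^L\|\le T^{-\min(1/2,\kappa^2)+o(1)}$ almost surely.*

Normalization therefore removes the horizon threshold. Unlike Corollary 5.1 of Anonymous (2026), this result needs neither ellipticity nor summable mixing coefficients, so it covers finite vocabularies. It concerns stationary prompts; self-generated text need not have limiting statistics (Blumer et al., 2026). Appendix D gives the proof.

## 6 Conclusion

The memory of a context limits the horizon at which self-attention converges to its covariance readout. We found this limit, the exponents below it, and the worst-case error at every finite length. The almost-sure results are for fixed dimension, and our examples with Gaussian marginals are not jointly Gaussian. We have not decided the boundary case $H=\kappa/2$ for general sub-Gaussian marginals.

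# Appendix

## A Proofs of Section 3.1

### A.1 Auxiliary estimates

We use the covariance inequality of Merlevède et al. (1997). Let $X,X'$ take values in a separable Hilbert space, with mixing coefficient $\alpha$, and let $q,q'$ be the quantile functions of their norms. Then, with $C$ universal,

$$|\mathbb E\langle X,X'\rangle-\langle\mathbb EX,\mathbb EX'\rangle|\le C\int_0^\alpha qq'.\tag{2}$$

**Lemma A.1.** *Let $(Y_j)$ be stationary, integrable and valued in a separable Hilbert space, with $\alpha\le a$. Let $q$ be the quantile function of $\|Y_1\|$, and put $S_n=\sum_{j\le n}(Y_j-\mathbb EY_j)$. With $C$ universal and $1<p\le2$,*

$$\mathbb E\min(\|S_T\|,\|S_T\|^2)\le CT\int_0^1q\min(1,\ell_Tq),\tag{3}$$

$$\mathbb E\|S_T\|^p\le CT\int_0^1\ell_T^{p-1}q^p.\tag{4}$$

*For $T=2^k$, (4) also holds for $\max_{n\le T}\|S_n\|$, with an extra factor $(k+1)^p$.*

*Proof.* The function $\phi(x)=\sqrt{1+\|x\|^2}-1$ is comparable to $\min(\|x\|,\|x\|^2)$. Its gradient is 1-Lipschitz and has norm at most one.

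Let $u_*=\inf\{u\in(0,1]:\ell_T(u)q(u)\le1\}$. The integral in (3) equals

$$I=\int_0^{u_*}q+\int_{u_*}^1\ell_Tq^2.$$

If $u_*=1$, the triangle inequality proves (3). Otherwise put $M=q(u_*)$ and $n=\ell_T(u_*)\ge1$. Right continuity gives $nM\le1$.

Let $X_j$ be the centered version of $Y_j\mathbf 1_{\|Y_j\|\le M}$, with partial sums $S'_j$ (zero for $j\le0$). Then $\mathbb E\phi(S_T)\le\mathbb E\phi(S'_T)+2TI$. Moreover,

$$\phi(S'_j)-\phi(S'_{j-1})\le\tfrac12\|X_j\|^2+\sum_{h=1}^{n-1}\langle\nabla\phi(S'_{j-h})-\nabla\phi(S'_{j-h-1}),X_j\rangle+\langle\nabla\phi(S'_{j-n}),X_j\rangle.$$

Put $\bar q=\min(q,M)$. The quantile function of $\|X_j\|$ is at most $\bar q+\int_0^1\bar q$. By monotonicity, its squared integral over $(0,s)$ is at most $4\int_0^s\bar q^2$. The $h$-th gradient difference vanishes if $h\ge j$, and otherwise has norm at most $\|X_{j-h}\|$. By (2), the first two terms have total expectation at most

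$$C\sum_{h=0}^{n-1}\int_0^{a(h)}\bar q^2=C\int_0^1\min(n,\ell_T)\bar q^2\le CI.$$

The last term vanishes if $n=T$. Otherwise $a(n)\le u_*$, and (2) bounds its mean by $Cu_*M\le CI$. Summing over $j$ proves (3).

Now apply (3) to $Y_j/\lambda$. For $p<2$, integrate against $\lambda^{p-1}d\lambda$, using $\int_0^\infty\min(x/\lambda,x^2/\lambda^2)\lambda^{p-1}d\lambda=c_px^p$ on both sides. For $p=2$, multiply by $\lambda^2$ and let $\lambda\to\infty$. This gives (4).

Finally, each $S_n$ is a sum of at most $k+1$ dyadic block sums. Hence $\max_n\|S_n\|^p$ is at most $(k+1)^{p-1}$ times the sum of the $p$-th powers of the norms of all dyadic block sums. Apply (4) to each. □

Write $D_n=\frac1n\sum_{j\le n}W_z(\xi_j)$ and $U_n=\frac1n\sum_{j\le n}W_z(\xi_j)\xi_j$. Since $U_n=D_n\bar\xi_n$,

$$\bar\xi_n-m=(U_n-m)-(D_n-1)\bar\xi_n.\tag{5}$$

The same identity holds with arbitrary values in place of $\xi_j$.

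### A.2 Proof of Theorem 3.2

Let $T$ range over powers of two, put $R=\sqrt{2\log T}$, and fix $b\in(H,\kappa)$.

Averaging Assumption 3.1(a) over $z\sim\mathcal N(0,\lambda I)$ gives $\mathbb Ee^{\lambda\|\xi_1\|^2/2}\le(1-\lambda)^{-r/2}$. Taking $\lambda=1-s^{-2}$ yields

$$\mathbb P(\|\xi_1\|\ge s)\le C(1+s)^re^{-s^2/2}.$$

By Borel–Cantelli, $\max_{i\le T}\|\xi_i\|\le(1+o(1))R$ almost surely. Eventually, all tilts of $x_1,\dots,x_T$ therefore have norm at most $bR-1$.

Regard

$$\Gamma(\xi):\ z\mapsto(1,\xi)e^{\langle z,\xi\rangle-\|z\|^2/2}$$

as an element of the $L^2$ Sobolev space of order $r$ on $\{\|z\|<bR\}$. By Sobolev embedding on unit balls, this norm controls the supremum on $\{\|z\|\le bR-1\}$, with a constant independent of $T$. Differentiation gives

$$\|\Gamma(\xi)\|\le C(R+\|\xi\|)^Ce^{\chi(\|\xi\|)},\qquad\chi(s)=\max_{0\le y\le bR}(ys-y^2/2).$$

Fix $1<p<\min(2,1+\theta)$ and put $\zeta=1-(p-1)/\theta\in(0,1)$. Let $q$ be the quantile function of $\|\Gamma(\xi_1)\|$. Since $\ell_T(u)\le Cu^{-1/\theta}$, splitting by the integer part of $\|\xi_1\|$ gives

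$$\int_0^1\ell_T^{p-1}q^p\le C\sum_{s=0}^\infty(R+s)^Ce^{-\zeta s^2/2+p\chi(s+1)}\le T^{p^2b^2/\zeta-pb^2+o(1)}.$$

Here we used that $-\zeta s^2/2+p\chi(s)$ is maximal at $s=pbR/\zeta$.

Apply Lemma A.1 to $Y_j=\Gamma(\xi_j)$, then Markov's inequality and Borel–Cantelli. Almost surely, $T^{-1}\max_{n\le T}\|S_n\|\le T^{e_p+o(1)}$, where

$$e_p=\frac1p-1+\frac{pb^2}\zeta-b^2=\kappa^2y+\frac{b^2}y-\kappa^2-b^2,\qquad y=\frac\zeta p.$$

As $p$ varies, $y$ ranges over $((\theta-1)_+/(2\theta),1)$. The unconstrained minimizer is $y=b/\kappa$, so $\inf_pe_p=-\rho_\theta(b)$.

For $T/2<n\le T$,

$$(D_n-1,\ U_n-m)=\frac{e^{\|z\|^2/2}}{\mathbb Ee^{\langle z,\xi_1\rangle}}\cdot\frac{S_n(z)}n.$$

The prefactor equals one in the Gaussian case. In general it is at most $T^{b^2}$ by Jensen's inequality, because Assumption 3.1(a) forces $\mathbb E\xi_1=0$. Also $\|\bar\xi_n\|\le2R$ eventually, since $\bar\xi_n$ is a convex combination of the $\xi_j$. Apply (5), optimize $p$ along a sequence, and let $b\downarrow H$ along a sequence. □

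### A.3 Contexts with bursts of rare keys

Let $P$ be a law on $\mathbb R^r$ with all exponential moments. A *stage* consists of integers $T,\ell$, a query set $F$, a key set $G$, a unit vector $e$ and a number $\beta>0$. Put

$$g=P(G),\qquad N=Tg/\ell,\qquad Y_x(\xi)=W_{Ax}(\xi)\langle e,\xi-m(Ax)\rangle.$$

**Lemma A.2.** *There are universal $N_0,c>0$ with the following property. Suppose a sequence of stages has disjoint key sets and satisfies*

(i) *$\ell\to\infty$, $g\ell^\theta\to0$, $N\ge N_0$ and $P(F)\ge1/T$;*

(ii) *uniformly in $x\in F$, with expectations under $P$,*
$$\mathbb E[Y_x\mid G]\ge\beta,\quad\mathbb E|Y_x|=o(\beta),\quad\mathbb E[Y_x^2\mid G]=o(\ell\beta^2),\quad W_{Ax}(x)\le T.$$

*Then there is a stationary sequence with marginal $P$ and $\sum_h\alpha(h)^{1/\theta}<\infty$ such that, with probability at least $1/4$, infinitely many stages have an $n\in(T,2T]$ with*

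$$\|\bar\xi_n(A\xi_n)-m(A\xi_n)\|\ge cg\beta/\sqrt N.\tag{6}$$

*Proof.* **Construction.** Pass to a subsequence, indexed by $k\ge1$, with $g_k\ell_k^\theta\le4^{-k}$ and $T_k\sum_{i>k}g_i\to0$.

Independently for each $k$, partition $\mathbb Z$ into blocks by cutting each gap independently with probability $1/\ell_k$. Activate each block by an independent coin of probability $g_k/2$. Let $J_j$ be the largest stage active at $j$, or $0$ if there is none. It is finite by Borel–Cantelli.

Put $\pi_k=\mathbb P(J_j=k)$. Then $\pi_k\le g_k/2$ for $k\ge1$, and $\pi_0\ge5/6$. Define

$$P_k=P(\cdot\mid G_k),\qquad P_0=\Big(P-\sum_{k\ge1}\pi_kP_k\Big)\Big/\pi_0.$$

Disjointness gives $P_0\ge P/2$. Draw independent $\xi_j^k\sim P_k$ and set $\xi_j=\xi_j^{J_j}$. This sequence is stationary with marginal $P$.

**Mixing.** The activity indicator of stage $k$ is a two-state Markov chain, refreshed with probability $1/\ell_k$ per step. Its mixing coefficient is at most $g_ke^{-h/\ell_k}$. Mixing coefficients are subadditive over independent processes (Bradley, 2005, Theorem 5.1). Hence

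$$\alpha(h)\le\sum_kg_ke^{-h/\ell_k}\le\sup_k2^{-k}\ell_k^{-\theta}e^{-h/\ell_k},\qquad\sum_{h\ge1}\alpha(h)^{1/\theta}\le\theta\sum_k2^{-k/\theta}.$$

In particular, $\alpha(h)=O(h^{-\theta})$.

**A fixed query.** Fix a late stage $k$, a point $x\in F$ and $n\in(T,2T]$. Put

$$Z=Y_x(x)+\sum_{j=1}^{n-1}Y_x(\xi_j),\qquad D=W_{Ax}(x)+\sum_{j=1}^{n-1}W_{Ax}(\xi_j).$$

When $\xi_n=x$, the left side of (6) is at least $|Z|/D$.

Let $\xi'_j$ be the token obtained by switching stage $k$ off. It is independent of that stage's blocks and coins, and its law is at most $2P$. With probability $1-o(1)$, no later stage is active on $[1,T]$. In that case, activating a block $I\subset[1,T]$ changes $Z$ by

$$\Delta_I=\sum_{j\in I}\big(Y_x(\xi_j^k)-Y_x(\xi'_j)\big).$$

Disjoint windows of length $4\ell$ independently contain a full block of length at least $\ell$ with probability at least $c$. Since $T/\ell\to\infty$, with probability $1-o(1)$ there are at least $cT/\ell$ such blocks in $[1,T]$.

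Given the partition, each such block has $\Delta_I\ge\ell\beta/2$ with probability $1-o(1)$. This follows from (ii), using Chebyshev's inequality for the terms $Y_x(\xi_j^k)$ and Markov's inequality for the terms $Y_x(\xi'_j)$. Markov's inequality for the number of exceptional blocks now shows that, with probability $1-o(1)$, at least $cT/\ell$ blocks have $\Delta_I\ge\ell\beta/2$.

Condition on everything except the activation coins of stage $k$. Then $Z$ is a constant plus independent block contributions. Write $\mathcal Q(X,\lambda)=\sup_t\mathbb P(X\in[t,t+\lambda])$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $X_i$,

$$\mathcal Q\Big(\sum_iX_i,\lambda\Big)\le C\Big(\sum_i(1-\mathcal Q(X_i,\lambda))\Big)^{-1/2}.$$

At $\lambda=\ell\beta/4$, each of our blocks contributes $g/2$ to the sum on the right. The bound is thus $C/\sqrt N$. Covering by intervals of length $\lambda$ gives

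$$\mathbb P(|Z|\le\delta\ell\beta\sqrt N)\le C(\delta+N^{-1/2})+o(1).$$

Also $\mathbb ED\le3T$, so $\mathbb P(D>T/\delta)\le3\delta$. Choose $\delta$ small and $N_0$ large. Since $\ell\sqrt N/T=g/\sqrt N$, at all late stages and uniformly in $x,n$,

$$\mathbb P\big(|Z|/D<\delta^2g\beta/\sqrt N\big)\le1/10.\tag{7}$$

**The current query.** Mark $n$ if $\xi_n^0\in F$ and an auxiliary independent coin succeeds. Tune the coin so that marking has probability $1/(2T)$. Marks are i.i.d. and independent of $J$. So, with probability at least $\frac56(1-e^{-1/2})>0.32$, some marked $n\in(T,2T]$ has $J_n=0$, and hence $\xi_n=\xi_n^0$.

The variable $\xi_n^0$ is independent of $(\xi_j)_{j<n}$. By a union bound, the event in (7) occurs at some marked $n$, with $x=\xi_n^0$, with probability at most $1/20$. Thus (6) holds with probability at least $1/4$ at every late stage. The reverse Fatou lemma completes the proof. □

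### A.4 Proof of Theorem 3.3

Choose unit vectors with $Av=He$ and $A^\top e=Hv$. Set $t=2H\theta/(\theta-1)$ if $H<\frac{\theta-1}{2\theta}\kappa$, and $t=\kappa$ otherwise. For $H<\kappa$, substitution gives

$$(t-H)^2+\tfrac12(1-t^2/\kappa^2)=\rho_\theta(H).\tag{8}$$

In both constructions we choose $g$ and $\ell=g^{-1/\theta+o(1)}$, and set

$$T=\lceil2N_0(\ell/g)^{\kappa^2/t^2}\rceil,\qquad R=\sqrt{2\log T}.$$

Then $g=T^{-t^2+o(1)}$ and $N=T^{1-t^2/\kappa^2+o(1)}\ge N_0$. When $t=\kappa$, $N$ stays bounded. Because $VB$ is injective, (6) bounds $\varepsilon_n$ from below up to a constant. Theorem 3.2 supplies the matching upper bounds.

**Gaussian marginal.** For large integers $s$, take $G=\{s<\langle e,\xi\rangle\le s+1\}$ and $\ell=\lfloor g^{-1/\theta}/s\rfloor$. Since $g\asymp e^{-s^2/2}/s$, we have $R=s/t+o(1)$. Put $y=\min(HR,s)$ and

$$F=\{x:\ y-1\le H\langle v,x\rangle\le y,\ \ \|x-\langle v,x\rangle v\|\le1\}.$$

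Then $P(F)\ge ce^{-(R-1/(2H))^2/2}\ge1/T$, so (i) holds.

For $x\in F$, the tilted law is $\mathcal N(Ax,I)$, so $\mathbb E|Y_x|\le1$. Let $\varphi$ be the standard normal density and $y'=\langle e,Ax\rangle\in[y-1,y]$. Then

$$\mathbb E[Y_x\mathbf 1_G]=\varphi(s-y')-\varphi(s+1-y')\ge\tfrac13\varphi(s-y+1)=:g\beta.$$

Hence $\beta=e^{sy-y^2/2+O(s)}\to\infty$. The component of $Ax$ orthogonal to $e$ is bounded, so $\mathbb E[Y_x^2\mid G]\le e^{O(s)}\beta^2=o(\ell\beta^2)$. Finally, $y\le(\kappa+o(1))R$ and $\kappa<1$ give $W_{Ax}(x)\le e^{yR-y^2/2+O(R)}\le T$. This verifies (ii).

If $H<\kappa$, then $t>H$ and $g\beta=T^{-(t-H)^2+o(1)}$. Equations (6) and (8) give the first row. If $H\ge\kappa$, then $y=s-o(1)$, so $g\beta\ge c$ while $N$ is bounded. This gives the second row.

**Rotationally invariant marginal.** We build a measure $\nu$ from a unit atom at zero and two uniformly weighted spheres per stage. The law $P$ is its normalization. Comparing power series gives

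$$\cosh(sy)-1\le s^2e^{s^2/2}(e^{y^2/2}-1).$$

Therefore $P$ satisfies Assumption 3.1(a) if the spheres have radii $s_i\ge1$ and masses $\nu_i$ with

$$\sum_i\nu_is_i^2e^{s_i^2/2}\le1.\tag{9}$$

In that case normalization changes masses by a factor of at most two, which our choice of $T$ allows for.

If $H>\kappa/2$, fix $\eta\in(0,1)$ with $\kappa<2H\eta^2<1$. If $H<\kappa/2$, let $\eta<1$ increase to one along the stages. We choose the stages inductively. The estimates below are as $\ell\to\infty$, with $\eta$ and all earlier stages fixed. At stage $k$, take $\ell$ large enough that the $o(1)$ terms are below $1/k$.

The *query sphere* has radius $\eta R$ and mass $R^{4r}/T$. Let $F$ be its cap $\{\|x-\eta Rv\|\le R^{-2}\}$. Then $P(F)\ge1/T$.

Put $y=H\eta R$. Let $Z_0\in[1,e^{O(R)}]$ be the integral of $e^{y\langle e,\xi\rangle}$ over the atom and the earlier spheres. Let $M(\lambda)$ be the average of $e^{\lambda\langle e,\xi\rangle}$ over the unit sphere, so that $c(1+\lambda)^{-r}e^\lambda\le M(\lambda)\le e^\lambda$.

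The *key sphere* $G$ has mass $g=\ell^{-\theta}/\log\ell$. Its radius is the largest $s\le\eta tR$ for which

$$\omega:=gM(sy)/Z_0\le1.$$

It follows that $s\asymp R$ and $\omega=T^{-(t^2-2H\eta^2t)_++o(1)}$, with $\omega=1$ when $2H\eta^2>t$.

Since $\eta<1$, the contribution of these two spheres to (9) tends to zero. So does their contribution to $\int(1+\|\xi\|)e^{\langle z,\xi\rangle}d\nu$, uniformly over the tilts $z$ of earlier stages. We require both contributions to be at most $2^{-k}$, and the new radii to exceed all earlier ones. This ensures (9), disjointness and (i).

Let $x\in F$. Replacing the tilt $ye$ by $Ax$ changes the weights on the ball of radius $R$ by a factor $1+O(1/R)$. The query sphere contributes at most $T^{-1+2H\eta^2+o(1)}=o(1)$ to the preceding integral, and later spheres contribute at most $2^{-k}$.

The tilted law therefore puts mass $(1+o(1))\omega/(1+\omega)$ on $G$, and its mean of $\|\xi\|$ is at most $(1/2+o(1))s$. Conditional on $G$, its mean of $\langle e,\xi\rangle$ is $(1-o(1))s$, because $sy\to\infty$. Consequently,

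$$\mathbb E[Y_x\mathbf 1_G]\ge\omega s/5=:P(G)\beta,\qquad\mathbb E|Y_x|\le2s.$$

Here $\beta\asymp sM(sy)/Z_0\ge T^c$, and $|Y_x|\le R^{O(1)}\beta$ on $G$. Also $W_{Ax}(x)\le T^{2H\eta^2}\le T$. So (ii) holds, and (6) gives an error of at least $c\omega s/\sqrt N$.

If $H<\kappa/2$, then $t>2H$, and by (8) this bound is $T^{-\rho_\theta(H)+H^2+o(1)}$. If $H>\kappa/2$, then $t=\kappa$, $\omega=1$ and $N$ is bounded, so it diverges. □

## B Proofs of Section 3.2

### B.1 Proof of Theorem 3.4

**Upper bound.** The error has norm at most two. The event $\{\max_{j\le T}W_j>T\}$ has probability at most $T\,\mathbb P(W>T)\le\Psi_T$. Off this event, (5) bounds the error by $2\|S_T\|+2\Omega_T$, where $S_T$ is the centered sum of

$$Y_j=\min(W_j,T)\,(1,v_j)/(\sqrt2\,T).$$

The quantile function of $\|Y_j\|$ is at most $\min(w/T,1)$. Thus (3) gives $\mathbb E\min(1,\|S_T\|^2)\le C\Psi_T$.

**Lower bound by $\Psi_T$.** Put $n(u)=\min\{\ell_T(u),\lceil T/w(u)\rceil\}$. Take a Poisson process on $\mathbb Z\times(0,1)$ with intensity $du/(8n(u))$ at each integer. A point $(i,u)$ covers the sites $i,\dots,i+n(u)-1$. It carries the label $u$ and an independent fair sign.

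Each site also has an independent background label, uniform on $(0,1)$, and a background sign. A site covered by exactly one point copies that point's label and sign. All other sites use their background. Let $W_j$ be $w$ of the label at $j$, and let $v_j$ be the sign.

The labels covering a given site form a Poisson process of intensity $du/8$. Hence $W_j\overset d=W$. The expected number of points covering both $0$ and $h$ is at most

$$\tfrac18|\{u:n(u)>h\}|\le a(h)/8.$$

Deleting those points makes the past and future independent. Thus $\alpha(h)\le3a(h)/8$.

The target $\mathbb E[W_1v_1]$ is zero. Averaging over signs shows that the risk is at least the expected sum, over Poisson points, of their squared shares of attention. By the Mecke formula (Last & Penrose, 2017, Theorem 4.1), this equals the integral, against the intensity, of the expected squared share of an added point.

For each $u$, at least $T/2$ positions $i$ place $n(u)/2$ or more covered sites in $[1,T]$. Each of these sites is already covered with probability at most $1/8$. By Markov's inequality, at least $n(u)/4$ of them copy the added point with probability at least $3/4$.

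Every other site has its previous weight or its background weight. These weights have expected total at most $2T$, so their total is at most $8T$ with probability at least $3/4$. The risk is therefore at least

$$c\int_0^1\frac T{n(u)}\min\Big(1,\frac{n(u)w(u)}T\Big)^2du.$$

If $\ell_Tw\le T$, the integrand equals $\ell_Tw^2/T$. Otherwise $n=\lceil T/w\rceil$, and the integrand is at least $\min(T,w)/2$. The risk is thus at least $c\Psi_T$.

**Lower bound by $\Omega_T^2$.** Since $\Omega_T\le1$, we may assume $\Psi_T\le1/2$. Take i.i.d. weights and $v_j=\mathbf 1_{W_j>T}$. With probability at least $1/2$ the output is zero, while the target is at least $\Omega_T$. □

### B.2 Proof of Corollary 3.5

**(a)** Gaussian averaging of Assumption 3.1(a) gives

$$\mathbb E\exp\big(\|B\xi_1\|^2/(4\|\Sigma\|_{\rm op})\big)\le\exp\big(\operatorname{tr}\Sigma/(2\|\Sigma\|_{\rm op})\big).$$

Put $\varrho^2=12(\operatorname{tr}\Sigma+\|\Sigma\|_{\rm op}(\|z\|^2+\log T))$ and $v'_j=B\xi_j\mathbf 1_{\|B\xi_j\|>\varrho}$. The display implies $\mathbb E\|v'_1\|^2\le\varrho^2e^{-3\|z\|^2}T^{-3}$.

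Since $\mathbb EW^2\le e^{2\|z\|^2}$, both $\mathbb E\max_{j\le T}\|v'_j\|^2$ and $\|\mathbb E[Wv'_1]\|^2$ are at most $\varrho^2T^{-2}$. Apply Theorem 3.4 to $(B\xi_j-v'_j)/\varrho$. The remainder is absorbed because

$$\Psi_T+\Omega_T^2\ge(1-\Omega_T)^2/T+\Omega_T^2\ge1/(2T).$$

For the lower bound, use the process of §B.1. Let the label determine the Gaussian coordinate along $z$ (any direction if $z=0$). Replace each sign by an independent standard Gaussian vector in the orthogonal complement. Its image under $B$ has second moment at least $\operatorname{tr}\Sigma-\|\Sigma\|_{\rm op}$, and averaging over these vectors gives the claim.

**(b)** Constants here depend on $\theta,C_0,\|z\|$. By (a), we may assume $T\ge3$. Put $Y_j=W_z(\xi_j)B(\xi_j-m(z))$. On $\{D_T\ge1/12\}$, the error is at most $12\|T^{-1}\sum_jY_j\|$. Each $L^p$ norm of $Y_1$ is at most $C_p\sqrt{\operatorname{tr}\Sigma}$. Since $\theta>1$, (4) with $p=2$ and Hölder's inequality bound this contribution by $C\operatorname{tr}(\Sigma)/T$.

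If $D_T<1/12$, the first and last $\lfloor T/3\rfloor$ weights both have average below $1/2$. Each of these events has probability at most $C/T$, by (4). Mixing gives

$$\mathbb P(D_T<1/12)\le C(T^{-2}+T^{-\theta}).$$

The error never exceeds $\varrho+\max_j\|v'_j\|+\|Bm(z)\|$, and $\|Bm(z)\|^2\le C\operatorname{tr}\Sigma$. This event thus contributes at most $C\operatorname{tr}(\Sigma)T^{-\min(2,\theta)}\log T\le C\operatorname{tr}(\Sigma)/T$.

For $a(h)=1/h$ and $z=0$, we have $\Psi_T\asymp(\log T)/T$. The lower bound in (a), with rank at least two, shows failure at $\theta=1$.

**(c)** Parametrize the Gaussian coordinate along $z$ as $t\sqrt{2\log T}$. Negative $t$ contribute $O(1/T)$ to $\Psi_T$. For bounded $t\ge0$,

$$u=T^{-t^2+o(1)},\qquad w=T^{2bt-b^2},\qquad\ell_T=T^{\min(1,t^2/\theta)+o(1)}.$$

If $b<\kappa$, then $b<t_b<\sqrt\theta$. On $[0,t_b]$, the third entry of the minimum defining $\Psi_T$ has the smallest exponent. The contribution per unit $t$ is

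$$T^{-(t-b)^2-(1-t^2/\theta-2bt+b^2)+o(1)}.$$

Integration gives $T^{-\psi+o(1)}$. The two subtracted terms are nonnegative and never vanish together, so $\psi>0$. The range $t>t_b$ has tilted mass $T^{-(t_b-b)^2+o(1)}\le T^{-\psi+o(1)}$. This mass bounds both its contribution to $\Psi_T$ and $\Omega_T$.

If $\kappa<b<1$, a fixed neighborhood of $t=b$ has tilted mass $1-o(1)$ and satisfies $T/\ell_T\le w\le T$. Hence $\Psi_T\ge1-o(1)$. Part (a) completes both cases. □

## C Proofs of Section 4

*Proof of Corollary 4.1.* Since $m(z)=z$, we have $f(x_i)=(0,-\mathbb E[\Theta_T]u_i)$. The vector to be bounded is therefore

$$f_T(x_i)-f(x_i)+\big(0,\ (\Theta_T-\mathbb E\Theta_T)u_i\big).$$

The matrices $v_ju_j^\top$ have all moments. The maximal form of Lemma A.1, with $p\uparrow\min(2,1+\theta)$, and Borel–Cantelli give $\|\Theta_T-\mathbb E\Theta_T\|\le T^{-\rho_\theta(0)+o(1)}$ almost surely. Also $\max_{i\le T}\|u_i\|=O(\sqrt{\log T})$ almost surely, and $\rho_\theta(0)\ge\rho_\theta(H)$. Theorem 3.2(a) proves the bound.

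When $v_j=\Theta^\star u_j$ with $\Theta^\star$ injective, $VB$ is injective. Theorem 3.3 then proves the failure. □

## D Proofs of Section 5

*Proof of Corollary 5.1.* The vectors $y_j=\mathrm{LN}^k\hat x_j^k$ are bounded, stationary, and have $\alpha\le a$. Their tilts lie in a fixed ball. The functions $z\mapsto(1,y_j)e^{\langle z,y_j\rangle}$ are uniformly bounded in the Sobolev space of order $d$ on a slightly larger ball, where $d$ is the token dimension.

Let $E_i^k$ be the largest error of the weighted mean of $y_1,\dots,y_i$ over the fixed ball. Put $\bar a_i=i^{-1}\sum_{h<i}a(h)=i^{-1}\int_0^1\ell_i$. As in §A.2, Lemma A.1 gives $\mathbb E(E_i^k)^2\le C\bar a_i$. Under polynomial mixing it also gives $E_i^k\le i^{-\min(1/2,\kappa^2)+o(1)}$ almost surely.

We propagate these errors by the recursion of Anonymous (2026). On bounded inputs, the numerator and denominator of attention are averages of Lipschitz functions, and the denominator is bounded below. Thus $\delta_i^k=\|x_i^k-\hat x_i^k\|$ satisfies

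$$\delta_i^0=0,\qquad\delta_i^{k+1}\le C\Big(\delta_i^k+\frac1i\sum_{j\le i}\delta_j^k+E_i^k\Big).$$

Because $j\bar a_j$ is nondecreasing, $i^{-1}\sum_{j\le i}\sqrt{\bar a_j}\le2\sqrt{\bar a_i}$. Minkowski's inequality and induction on $k$ prove the mean-square bound. Cesàro averaging preserves $O(i^{-s})$ for $s<1$, which proves the almost-sure bound.

For optimality, take one layer with $Q=0$, $V=I$ and $\Phi(x,y)=x+y$. Use two tokens with opposite nonzero normalized embeddings, selected by the signs of §B.1 with $W\equiv1$. The mean-square error is at least $c\Psi_T=c\bar a_T$. □
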